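# Regret Minimization at a Near-Optimal Rate in All Single-Controller Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a single-controller zero-sum stochastic game, both players affect the cost but only one moves the state. Guan, Raginsky, Willett, and Zois derived stationary strategies for such games from regret minimization in a repeated static game. Their bound is one-sided, requires uniform mixing, and uses an open-loop strategy for the second player. This paper removes all three restrictions. For every transition kernel, $N+1$ rounds of uncoupled play produce stationary strategies whose duality gap against closed-loop opponents is at most $12\Lambda/N+4H/T$, for all initial states and all horizons $T$. The factor $\Lambda$ is polylogarithmic in the numbers of states and actions and does not depend on the kernel. The constant $H$ is the finite-horizon error constant of the one-player problems with the same kernel. We also prove that the first term is optimal in the worst case up to logarithmic factors, and the second up to a constant factor.**

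## I. Introduction

A zero-sum stochastic game [1] is a sequence of matrix games selected by a controlled Markov state. It is called *single-controller* if the transitions depend on the actions of Player 1 only. When the costs are known, such a game has stationary strategies that are optimal for the long-run average cost, and they can be found by linear programming [2], [3]. We ask how quickly two players can find good stationary strategies when neither knows the cost function and each observes only his own payoffs.

Guan, Raginsky, Willett, and Zois [4] proposed to let the players repeat a static game in which Player 1 chooses an occupation measure. Suppose that they incur regrets $R^1$ and $R^2$ in $T$ rounds. Theorem 2 of [4] states that the averaged strategies, played against each other for $T$ steps, cost at most
$$V_T(x)+\frac{R^1+R^2+C+2(\tau+1)}{T}$$
per step. Here $V_T(x)$ is the value, $\tau$ is a mixing time assumed common to all policies, and $C$ is an unspecified constant. The theorem gives no lower bound on the cost and no protection against a closed-loop deviation. Player 2's strategy also ignores the state, a limitation that [4] leaves open. Finally, the regrets are bounded through prediction errors, which are not shown to be small.

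Later work treats related models. For single-controller games, Qiu et al. [5] obtain square-root regret in episodic play with unknown transitions. Anagnostides et al. [6] reach a stationary $\varepsilon$-equilibrium in $O(\varepsilon^{-2})$ policy gradient steps, assuming a positive stopping probability and suppressing polynomial factors in the parameters of the game. For general zero-sum Markov games, rates of order $1/N$ after $N$ rounds are known up to logarithms [7], [8], with constants polynomial in the horizon or the effective horizon. These bounds all degenerate in the undiscounted limit.

One can also apply optimistic regret minimization [9], [10] to the static game directly. A closed-loop Player 2 needs one simplex for each state in the state space $\mathsf X$, so the usual analysis loses a factor $\sqrt{|\mathsf X|}$. For box-simplex games, Sherman [11] removed the analogous loss by *area convexity*; see also [12]. That method uses a regularizer that couples the variables of the two players.

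In this paper, we prove the following results.

- Two uncoupled algorithms keep both regrets below $24\Lambda$ at all times (Theorem 1), where
$$\Lambda\triangleq\sqrt{(1+\log|\mathsf X|)(1+\log|\mathsf X\times\mathsf U_1|)(6+\log|\mathsf U_2|)}$$
and $\mathsf U_1,\mathsf U_2$ are the action sets. Player 1 charges himself a toll whenever the weight he gives to a state sets a new record. The resulting negative term in his regret cancels the part of Player 2's regret that would grow with $|\mathsf X|$.
- For every kernel, including multichain and periodic ones, the players obtain stationary strategies with duality gap at most $12\Lambda/N+4H/T$ (Theorem 2). The constant $H$ is always finite, and $H\le\tau+1$ in the setting of [4]. Thus $O(\Lambda/\varepsilon)$ rounds solve the long-run average game to accuracy $\varepsilon$, with no dependence on a mixing time, diameter, or smallest transition probability.
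- On games of size polynomial in $N$, the error $\Omega(1/N)$ is unavoidable, even if the players randomize and pool their observations (Theorem 3). By contrast, the optimal rate with pooled observations in matrix games is $N^{-3/2}$ up to logarithms [13]–[15]. The term $H/T$ is also unavoidable for stationary strategies (Proposition 2).

Several ingredients have earlier sources. The cancellation of prediction errors against stability terms comes from [9], [10]. Weighting one player's regularizer by the other player's mass is the idea behind [11]. The accounting for the toll is related to the potential argument for online set cover [16] and to the negative regret terms of [17]. The hard instance in Theorem 3 is a form of pointer chasing [18].

*Notation.* We write $\mathcal P(\mathsf Y)$ for the distributions on a finite set $\mathsf Y$, and $\mathcal M(\mathsf Z|\mathsf Y)$ for the Markov matrices from $\mathsf Y$ to $\mathsf Z$. The standard inner product is $\langle\cdot,\cdot\rangle$, relative entropy is $D(\cdot\|\cdot)$, and $\mathrm{sp}(h)=\max h-\min h$. Logarithms are natural. A function of the state is also regarded as a function of the state-action pair.

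## II. Problem formulation

The sets $\mathsf X,\mathsf U_1,\mathsf U_2$ are finite. At step $t$, both players see the state $X_t$ and the past play, and they independently draw actions $U_{1,t}$ and $U_{2,t}$. Player 1 pays $c(X_t,U_{1,t},U_{2,t})\in[0,1]$ to Player 2, and the next state has law $K(\cdot|X_t,U_{1,t})$. We make no assumption on $K$. We denote generic actions by $a\in\mathsf U_1$ and $b\in\mathsf U_2$, and write $Kh(x,a)=\sum_{x'}K(x'|x,a)h(x')$.

For closed-loop behavioral strategies $\gamma$ and $\delta$, let
$$J_T(x,\gamma,\delta)=\frac1T\,\mathbb E_x^{\gamma,\delta}\sum_{t=1}^Tc(X_t,U_{1,t},U_{2,t}),\qquad V_T(x)=\inf_\gamma\sup_\delta J_T(x,\gamma,\delta).$$
We measure a strategy pair by its *duality gap*
$$\mathrm{Gap}_T(x,\gamma,\delta)\triangleq\sup_{\delta'}J_T(x,\gamma,\delta')-\inf_{\gamma'}J_T(x,\gamma',\delta),\tag{1}$$
where $\gamma'$ and $\delta'$ range over all behavioral strategies. Both $V_T(x)$ and $J_T(x,\gamma,\delta)$ lie between the two terms of (1). The gap therefore bounds $|J_T(x,\gamma,\delta)-V_T(x)|$, as well as the gain from any unilateral deviation.

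We identify stationary strategies with matrices $P\in\mathcal M(\mathsf U_1|\mathsf X)$ and $Q\in\mathcal M(\mathsf U_2|\mathsf X)$, and write $K_P$ for the state transition matrix under $P$. Against $Q$, Player 1 faces a Markov decision process (MDP) with cost
$$f_Q(x,a)=\sum_bQ(b|x)c(x,a,b).$$

For any cost $f:\mathsf X\times\mathsf U_1\to[0,1]$, let $v_T^f(x)$ be the optimal $T$-step average cost of the MDP with kernel $K$. The limit $v^f=\lim_Tv_T^f$ exists, and some deterministic stationary policy has long-run average cost $v^f(x)$ from every $x$ [19, Ch. 9]. Dividing $Tv_T^f\le1+(T-1)Kv_{T-1}^f$ by $T$ and passing to the limit gives $v^f\le Kv^f$. Consequently,
$$t\mapsto\mathbb E\,v^f(X_t)\ \text{ is nondecreasing under every strategy.}\tag{2}$$

## III. An auxiliary static game with state-dependent moves

For $\mu\in\mathcal P(\mathsf X\times\mathsf U_1)$, let $m_\mu$ be its state marginal. Let $P_\mu(a|x)=\mu(x,a)/m_\mu(x)$, taken to be uniform where $m_\mu(x)=0$. The state-action polytope is
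$$\mathcal S=\Big\{\mu\in\mathcal P(\mathsf X\times\mathsf U_1):\ \sum_{x,a}\mu(x,a)K(\cdot|x,a)=m_\mu\Big\}.$$
If $\mu\in\mathcal S$, then playing $P_\mu$ from the initial law $m_\mu$ costs $\langle\mu,f\rangle$ at every step. Hence
$$\langle\mu,v^f\rangle\le\langle\mu,f\rangle\qquad\text{for all }\mu\in\mathcal S.\tag{3}$$

Without mixing, the value may depend on the initial state, so we use a standard decomposition (cf. [20]). Choose $\mu^\circ\in\mathcal S$ with the largest possible support. Its marginal is invariant under $K_{P_{\mu^\circ}}$, so the support of this marginal splits into closed irreducible classes $\mathsf X_1,\dots,\mathsf X_L$ of that chain. Let $\mathcal S_\ell$ consist of the elements of $\mathcal S$ supported on $\mathsf X_\ell\times\mathsf U_1$.

A pair $(x,a)$ charged by any $\mu\in\mathcal S$ is also charged by $\mu^\circ$, so it satisfies $x\in\mathsf X_\ell$ and $K(\mathsf X_\ell|x,a)=1$ for some $\ell$. Every $\mu\in\mathcal S$ is therefore a convex combination of elements of $\mathcal S_1,\dots,\mathcal S_L$.

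The static game has the bilinear payoff $G(\mu,Q)\triangleq\langle\mu,f_Q\rangle$.

### A. Approaching equilibrium using regret minimization

In round $t=1,\dots,N$, Player 1 selects $\mu_t^\ell\in\mathcal S_\ell$ for each $\ell$ and plays $\mu_t=L^{-1}\sum_\ell\mu_t^\ell$. Simultaneously, Player 2 plays $Q_t\in\mathcal M(\mathsf U_2|\mathsf X)$. Player 1 then observes only $f_t$, and Player 2 only $g_t$, where
$$f_t=f_{Q_t},\qquad g_t(x,b)=\sum_a\mu_t(x,a)c(x,a,b).$$
Player 1 knows $K$, while Player 2 need not. Neither knows $c$ or sees the other's move.

This is the protocol of [4], except that Player 2's moves and payoffs are indexed by the state. Both changes are necessary. Suppose that the state is i.i.d. uniform on $\{0,1\}$ and $c=\mathbf 1\{b=x\}$. The value is $1$, but an open-loop Player 2 earns only $1/2$ in the long run. Moreover, payoffs summed over $x$ cannot distinguish this game from $c=\mathbf 1\{b\ne x\}$.

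The regrets on class $\ell$ are
$$R_\ell^1=\max_{\mu\in\mathcal S_\ell}\sum_{t=1}^N\big[G(\mu_t^\ell,Q_t)-G(\mu,Q_t)\big],\qquad R_\ell^2=\max_Q\sum_{t=1}^N\big[G(\mu_t^\ell,Q)-G(\mu_t^\ell,Q_t)\big].$$
Let $\bar\mu^\ell,\bar\mu,\bar Q$ denote averages over the $N$ rounds, and set
$$\varepsilon_N\triangleq\max_\ell\frac{R_\ell^1+R_\ell^2}{N}.$$
We record the usual relation between regret and equilibrium.

**Proposition 1.** *For any sequences of moves and every $\ell$,*
$$0\le\max_QG(\bar\mu^\ell,Q)-\min_{\mu\in\mathcal S_\ell}G(\mu,\bar Q)=\frac{R_\ell^1+R_\ell^2}{N}\le\varepsilon_N.$$

*Proof.* The equality follows by adding the two regrets and using bilinearity. The difference is nonnegative because $G(\bar\mu^\ell,\bar Q)$ lies between its two terms. □

### B. Incorporating predictions and tolls

Put $\kappa_0=1+\log|\mathsf X|$, $\kappa_1=1+\log|\mathsf X\times\mathsf U_1|$ and $\kappa_2=6+\log|\mathsf U_2|$, so that $\Lambda^2=\kappa_0\kappa_1\kappa_2$. The parameters of the algorithms are
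$$\alpha=\frac{3\Lambda}{\kappa_1},\qquad\beta=\frac{3\Lambda}{\kappa_0\kappa_2},\qquad\lambda=2\beta\kappa_2.$$
The *toll* for giving weight $m$ to a state whose previous record is $w$ is
$$\theta(m,w)=\begin{cases}m\log(m/w)-m+w,&m>w,\\0,&m\le w.\end{cases}$$
It is convex and continuously differentiable in $m$, with derivative $\max\{\log(m/w),0\}$.

Player 1 treats each class separately. He starts with $\mu_0^\ell$ uniform on $\mathsf X\times\mathsf U_1$, with $w_0\equiv1/|\mathsf X|$, and with $f_0=f_{-1}=0$. In round $t$ he selects
$$\mu_t^\ell=\arg\min_{\mu\in\mathcal S_\ell}\Big\{\langle\mu,2f_{t-1}-f_{t-2}\rangle+\alpha D(\mu\|\mu_{t-1}^\ell)+\lambda\sum_{x\in\mathsf X_\ell}\theta\big(m_\mu(x),w_{t-1}(x)\big)\Big\},\tag{4}$$
and he updates the records by $w_t(x)=\max\{w_{t-1}(x),m_{\mu_t^\ell}(x)\}$ for $x\in\mathsf X_\ell$.

Player 2 starts with $y_0\equiv|\mathsf X|^{-2}$ and $g_0=0$. In round $t$ he selects
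$$Q_t(b|x)\propto\exp\left(\frac{\sum_{s<t}g_s(x,b)+g_{t-1}(x,b)}{\beta\,y_{t-1}(x)}\right),\tag{5}$$
and he then sets $y_t(x)=\max\{y_{t-1}(x),\max_bg_t(x,b)\}$. Neither rule depends on $N$.

**Theorem 1.** *If the players follow* (4) *and* (5)*, then for all $K$, $c$, $N$ and $\ell$,*
$$R_\ell^1+R_\ell^2\le12\Lambda\qquad\text{and}\qquad\max\{R_\ell^1,R_\ell^2\}\le24\Lambda.$$

*Proof.* Fix $\ell$ and drop it from the iterates and regrets. All sums over $x$ run over $\mathsf X_\ell$, and $m_t=m_{\mu_t}$. Multiplying every $g_t$ and $y_t$ by $L$ leaves (5) unchanged. After this rescaling, and since $L\le|\mathsf X|$, we have on $\mathsf X_\ell$
$$g_t(x,b)=\sum_a\mu_t(x,a)c(x,a,b)\le m_t(x)\quad(t\ge1),\qquad y_t(x)\le w_t(x).$$
Let $e_t=f_t-f_{t-1}$ and $d_t=g_t-g_{t-1}$, with $e_0=d_0=0$. Let $q_t(x)=\|Q_t(\cdot|x)-Q_{t-1}(\cdot|x)\|_1$ and $y_{N+1}=y_N$. Define
$$W=\sum_xw_N(x),\qquad A=\sum_x\sum_{t=2}^N\frac{\|d_t(x,\cdot)\|_\infty^2}{y_t(x)},\qquad B=\sum_x\sum_{t=2}^Ny_{t+1}(x)\,q_t(x)^2.$$

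*Step 1: the toll.* The derivative of the toll at $m_t(x)$ is $s_t(x)=\log(w_t(x)/w_{t-1}(x))$. If it is positive, then $m_t(x)=w_t(x)$. The inequality $\log z\ge1-1/z$ thus gives $m_t(x)s_t(x)\ge w_t(x)-w_{t-1}(x)$ in all cases. On the other hand, $\sum_ts_t(x)=\log(w_N(x)/w_0(x))\le\log|\mathsf X|$. Hence, for every $\mu\in\mathcal S_\ell$,
$$\sum_{t=1}^N\langle\mu_t-\mu,s_t\rangle\ge W-1-\log|\mathsf X|=W-\kappa_0.\tag{6}$$

*Step 2: Player 1.* Entropy has infinite slope at zero, so each $\mu_t$ with $t\ge1$ has the largest support possible in $\mathcal S_\ell$. The first-order condition for (4) gives, for all $\mu\in\mathcal S_\ell$,
$$\langle\mu_t-\mu,f_{t-1}+e_{t-1}+\lambda s_t\rangle\le\alpha\big[D(\mu\|\mu_{t-1})-D(\mu\|\mu_t)-D(\mu_t\|\mu_{t-1})\big].$$
Write $f_t=(f_{t-1}+e_{t-1})+(e_t-e_{t-1})$ and sum by parts. Using (6) and $D(\mu\|\mu_0)\le\kappa_1$, we get
$$\begin{aligned}\sum_{t=1}^N\langle\mu_t-\mu,f_t\rangle\le{}&\alpha\kappa_1+\lambda(\kappa_0-W)+\langle\mu_N-\mu,e_N\rangle\\&-\sum_{t=2}^N\langle\mu_t-\mu_{t-1},e_{t-1}\rangle-\alpha\sum_{t=2}^ND(\mu_t\|\mu_{t-1}).\end{aligned}$$
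The term containing $e_N$ is at most $2$, and $|\langle\mu_2-\mu_1,e_1\rangle|\le1$. For $t\ge3$, bilinearity gives
$$|\langle\mu_t-\mu_{t-1},e_{t-1}\rangle|=\Big|\sum_{x,b}d_t(x,b)\big[Q_{t-1}(b|x)-Q_{t-2}(b|x)\big]\Big|\le\sum_x\|d_t(x,\cdot)\|_\infty\,q_{t-1}(x).$$
By the Cauchy–Schwarz inequality with weights $y_t(x)$, these terms sum to at most $\sqrt{AB}$.

To bound the divergences, fix $t\ge2$ and put $\nu_r=(1-r)\mu_{t-1}+r\mu_t$. Taylor's formula on the common support gives
$$D(\mu_t\|\mu_{t-1})=\int_0^1(1-r)\sum_xI_r(x)\,dr,\qquad I_r(x)=\sum_a\frac{(\mu_t-\mu_{t-1})(x,a)^2}{\nu_r(x,a)}.$$
For every $b$, Cauchy–Schwarz and $c^2\le c$ yield
$$d_t(x,b)^2\le I_r(x)\sum_a\nu_r(x,a)c(x,a,b)\le I_r(x)\,y_t(x).$$
The divergences therefore sum to at least $A/2$, and
$$R^1\le\alpha\kappa_1+\lambda(\kappa_0-W)+3+\sqrt{AB}-\frac\alpha2A.\tag{7}$$

*Step 3: Player 2.* Fix $x$ and suppress it. For $p\in\mathcal P(\mathsf U_2)$, let $\psi(p)\in[0,\log|\mathsf U_2|]$ be the relative entropy of $p$ with respect to the uniform law. Then $Q_t$ maximizes
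$$\Phi_t(p)=\Big\langle p,\sum_{s<t}g_s+g_{t-1}\Big\rangle-\beta y_{t-1}\psi(p),$$
and $\Phi_t(Q_t)-\Phi_t(p)=\beta y_{t-1}D(p\|Q_t)$. Since $y_t$ is nondecreasing, we have $\Phi_t(p)\le\Phi_{t-1}(p)+\langle p,g_{t-1}+d_{t-1}\rangle$ for $t\ge2$. Pinsker's inequality now gives
$$\Phi_t(Q_t)\le\Phi_{t-1}(Q_{t-1})+\langle Q_t,g_{t-1}+d_{t-1}\rangle-\frac\beta2y_{t-2}q_t^2.$$
We also have $\Phi_1(Q_1)=0$ and, for every $p$,
$$\Phi_N(Q_N)\ge\Big\langle p,\sum_{t\le N}g_t-d_N\Big\rangle-\beta y_N\log|\mathsf U_2|.$$
Summing over $t$ and using $g_{t-1}+d_{t-1}=g_t-d_t+d_{t-1}$, we obtain
$$\begin{aligned}\sum_{t=1}^N\langle p-Q_t,g_t\rangle\le{}&\beta y_N\log|\mathsf U_2|+\langle p-Q_N,d_N\rangle\\&+\sum_{t=2}^N\langle Q_t-Q_{t-1},d_{t-1}\rangle-\frac\beta2\sum_{t=2}^Ny_{t-2}q_t^2.\end{aligned}$$

Now maximize over $p$ at each state and sum over $x$. The term containing $d_N$ is at most $m_N(x)+m_{N-1}(x)$, and the inner product with $t=2$ is at most $m_1(x)$. Together they contribute at most $3$. The inner products with $t\ge3$ contribute at most $\sqrt{AB}$, because $y_{t-1}\le y_{t+1}$. Finally, $q_t^2\le4$ and $\sum_{t=2}^N(y_{t+1}-y_{t-2})\le3y_N$, so
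$$\sum_x\sum_{t=2}^Ny_{t-2}(x)q_t(x)^2\ge B-12W.$$
It follows that
$$R^2\le\beta\kappa_2W+3+\sqrt{AB}-\frac\beta2B.\tag{8}$$

*Step 4: cancellation.* Since $\alpha\beta=9$, we have $(\alpha A+\beta B)/2\ge3\sqrt{AB}$. Moreover, $\alpha\kappa_1+\lambda\kappa_0=9\Lambda$ and $\Lambda>2$. Adding (7) and (8) gives
$$R^1+R^2\le12\Lambda-\beta\kappa_2W-\sqrt{AB},$$
which proves the first claim. The left side is nonnegative by Proposition 1, so $\beta\kappa_2W+\sqrt{AB}\le12\Lambda$. Substituting this into (7) and (8) proves the second claim. □

Each player can compute his own regret; that of Player 2 is $L^{-1}\sum_\ell R_\ell^2$. A player whose regret exceeds $24\Lambda$ knows that his opponent has deviated, and he can switch to a standard worst-case algorithm. This safeguard gives $O(\sqrt N)$ regret against any opponent and is never triggered in honest play.

## IV. Regret minimization in stochastic games

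The policy $P_{\bar\mu}$ is not adequate for a general kernel. It may mix arbitrarily slowly, and it never leaves an expensive class for a cheaper one. In this section we construct a better policy from $\bar\mu$, bound the resulting gap, and then show that the bound is nearly optimal.

### A. Stationary strategies for finite-horizon stochastic games

The dependence on the horizon is governed by
$$H\triangleq\sup_{f:\mathsf X\times\mathsf U_1\to[0,1]}\ \sup_{T\ge1}\ T\,\|v_T^f-v^f\|_\infty,\tag{9}$$
which depends only on $K$. As in [4], we call $K$ *uniformly mixing* with constant $\tau$ if
$$\|\pi K_P-\pi'K_P\|_1\le e^{-1/\tau}\|\pi-\pi'\|_1\quad\text{for all }P\text{ and all }\pi,\pi'\in\mathcal P(\mathsf X).\tag{10}$$
The *diameter* of $K$ is the maximum, over pairs of states, of the least expected time needed to travel from the first to the second. The next lemma collects bounds on $H$ that follow from standard MDP arguments.

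**Lemma 1.** *The constant $H$ is finite for every kernel. It is at most the diameter, and it is at most $\tau+1$ under* (10)*.*

*Proof.* Fix $f$ and let $u_T=Tv_T^f$. For any finite Markov matrix $M$ with Cesàro limit $M^*$, the sums $\sum_{t<T}(M^t-M^*)$ are bounded in $T$ [19, App. A]. There are finitely many deterministic stationary policies, and one of them attains $v^f$. Hence $u_T-Tv^f$ is bounded above uniformly in $f$ and $T$.

For the other direction, take any strategy from $x$, and let $\nu$ be the average of its first $T$ state-action laws. Then $\nu$ violates the equations defining $\mathcal S$ by at most $2/T$ in $L_1$. Hoffman's theorem [21] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So $\|\nu-\mu\|_1\le C_K/T$ for some $\mu\in\mathcal S$, where $C_K$ depends only on $K$. By (2) and (3),
$$\langle\nu,f\rangle-v^f(x)\ge\langle\nu,f-v^f\rangle\ge\langle\mu,f-v^f\rangle-\frac{C_K}T\ge-\frac{C_K}T.$$
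Thus $H<\infty$.

Splitting a long horizon into blocks of length $T$ shows that $\min u_T\le Tv^f\le\max u_T$. For the explicit bounds, it therefore suffices to bound $\mathrm{sp}(u_T)$. From $x$, Player 1 can travel to $x'$ and then play optimally, so $u_T(x)-u_T(x')$ is at most the diameter. Under (10), we have $\|K(\cdot|x,a)-K(\cdot|x',a')\|_1\le2e^{-1/\tau}$ whenever $x\ne x'$. The recursion $u_T=\min_a(f+Ku_{T-1})$ then gives $\mathrm{sp}(u_T)\le1+e^{-1/\tau}\mathrm{sp}(u_{T-1})$. Hence $\mathrm{sp}(u_T)\le(1-e^{-1/\tau})^{-1}\le\tau+1$. □

We now define the strategies. Player 2 uses $\bar Q$. To determine Player 1's strategy, the static game is played once more. In round $N+1$, Player 2 puts all his mass at each state $x$ on an action maximizing $\sum_{t\le N}g_t(x,\cdot)$. From his own observation, Player 1 computes
$$\varphi(x)\triangleq\sum_a\bar\mu(x,a)f_{N+1}(x,a)=\max_b\sum_a\bar\mu(x,a)c(x,a,b).$$
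He then knows that every cost vector $c(x,\cdot,b)$ belongs to the polytope
$$\mathcal F_x=\Big\{\phi\in[0,1]^{\mathsf U_1}:\ \sum_a\bar\mu(x,a)\phi(a)\le\varphi(x)\Big\}.$$
Let $\mathcal F$ be the set of costs $f$ with $f(x,\cdot)\in\mathcal F_x$ for all $x$, and let $\bar f=f_{\bar Q}$.

**Lemma 2.** *For every $f\in\mathcal F$ and every state $x$, we have $v^f(x)\le v^{\bar f}(x)+\varepsilon_N$.*

*Proof.* We have $v^f\le K_{P_{\mu^\circ}}v^f$, and each $\mathsf X_\ell$ is closed and irreducible for this chain. By the maximum principle, $v^f$ equals a constant $\eta_\ell$ on $\mathsf X_\ell$. By (3), the definition of $\mathcal F$, and Proposition 1,
$$\eta_\ell\le\langle\bar\mu^\ell,f\rangle\le L\sum_{x'\in\mathsf X_\ell}\varphi(x')=\max_QG(\bar\mu^\ell,Q)\le\min_{\mu\in\mathcal S_\ell}\langle\mu,\bar f\rangle+\varepsilon_N.$$
Run a stationary policy that is optimal for $\bar f$, starting at $x$. The Cesàro limit $\nu$ of its state-action laws lies in $\mathcal S$ and satisfies $\langle\nu,\bar f\rangle=v^{\bar f}(x)$. Write $\nu$ as a convex combination $\sum_\ell p_\ell\nu^\ell$ with $\nu^\ell\in\mathcal S_\ell$. By (2),
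$$v^f(x)\le\langle\nu,v^f\rangle=\sum_\ell p_\ell\eta_\ell\le\sum_\ell p_\ell\langle\nu^\ell,\bar f\rangle+\varepsilon_N=v^{\bar f}(x)+\varepsilon_N.\qquad\square$$

Player 1 plans against the worst cost in $\mathcal F$. For $\rho\in(0,1]$, let $u_\rho$ solve
$$u_\rho(x)=\min_{p\in\mathcal P(\mathsf U_1)}\max_{\phi\in\mathcal F_x}\sum_ap(a)\big[\phi(a)+(1-\rho)Ku_\rho(x,a)\big],\tag{11}$$
and let $P_\rho(\cdot|x)$ attain the minimum. This is a Shapley equation [1], and its solution exists and is unique by contraction. Let $P_0$ be any limit point of $P_\rho$ as $\rho\downarrow0$.

These policies use only information that Player 1 has. For $\rho>0$ they can be computed by linear programming, since $u_\rho$ is the largest $u$ satisfying $u\le f+(1-\rho)Ku$ for some $f\in\mathcal F$.

**Theorem 2.** *Consider any single-controller zero-sum stochastic game, and any moves in the first $N$ rounds of the static game. For all $x\in\mathsf X$, $T\ge1$ and $0\le\rho\le1/T$,*
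$$\mathrm{Gap}_T(x,P_\rho,\bar Q)\le\varepsilon_N+\frac{(4+2\rho T)H}{T}.$$
*In particular, if the players follow* (4) *and* (5)*, then the single stationary pair $(P_0,\bar Q)$ satisfies*
$$\mathrm{Gap}_T(x,P_0,\bar Q)\le\frac{12\Lambda}{N}+\frac{4H}{T}\qquad\text{for all }x\text{ and }T.\tag{12}$$

*Proof.* Suppose first that $\rho>0$, and write $u=u_\rho$. Applying the minimax theorem at each state in (11) gives an $f\in\mathcal F$ such that
$$u(x)=\min_a\big[f(x,a)+(1-\rho)Ku(x,a)\big]\qquad\text{for all }x.$$
Thus $u$ is the optimal discounted cost of the MDP with cost $f$. Let $v=v^f$ and $h=u-v/\rho$. We claim that
$$-H\le h\le2H.\tag{13}$$

For a strategy in this MDP started at $x$, let $S_j$ be the expected total cost of its first $j$ steps. Its discounted cost is $\sum_{j\ge1}\rho(1-\rho)^{j-1}S_j$. The weights in this sum form a distribution with mean $1/\rho$. By (9), $S_j\ge jv(x)-H$, which proves the lower bound in (13).

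For the upper bound, take a strategy that is optimal for horizon $M$. For $j\le M$, (9) and (2) give
$$Mv(x)+H\ge S_M\ge S_j+(M-j)\,\mathbb Ev(X_{j+1})-H\ge S_j+(M-j)v(x)-H.$$
So $S_j\le jv(x)+2H$ for $j\le M$, while $S_j\le j$ for $j>M$. Inserting these bounds into the discounted cost and letting $M\to\infty$ proves (13).

Now let Player 1 use $P_\rho$ in the original game against an arbitrary $\delta$. Since $c(x,\cdot,b)\in\mathcal F_x$ for all $x$ and $b$, (11) implies
$$\mathbb E\,c(X_t,U_{1,t},U_{2,t})\le\mathbb Eu(X_t)-(1-\rho)\,\mathbb Eu(X_{t+1}).$$
Put $\Delta=\mathbb Ev(X_{T+1})-v(x)$. By (2), we have $\Delta\ge0$ and $\mathbb Ev(X_{t+1})\le v(x)+\Delta$ for $t\le T$. Summing over $t$ and using (13),
$$\begin{aligned}TJ_T(x,P_\rho,\delta)&\le u(x)-\mathbb Eu(X_{T+1})+\rho\sum_{t=1}^T\mathbb Eu(X_{t+1})\\&\le-\Delta/\rho+3H+T\big(v(x)+\Delta+2\rho H\big)\\&\le Tv(x)+(3+2\rho T)H,\end{aligned}$$
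where the last step uses $T\le1/\rho$. By Lemma 2,
$$J_T(x,P_\rho,\delta)\le v^{\bar f}(x)+\varepsilon_N+\frac{(3+2\rho T)H}{T}.\tag{14}$$
For fixed $x$, $T$ and $\delta$, the cost $J_T(x,P,\delta)$ is continuous in $P$. Hence (14) also holds for $\rho=0$.

Finally, against $\bar Q$ Player 1 faces the MDP with cost $\bar f$. Therefore
$$\inf_\gamma J_T(x,\gamma,\bar Q)=v_T^{\bar f}(x)\ge v^{\bar f}(x)-\frac HT.\tag{15}$$
Subtracting (15) from (14) proves the first claim, and Theorem 1 then gives (12). □

Under uniform mixing, the planning step can be skipped. With $N=T$, the next result has the form of [4, Theorem 2], but it bounds the full duality gap and has no unspecified constant.

**Corollary 1.** *Under* (10) *we have $L=1$, and for all $x$ and $T$,*
$$\mathrm{Gap}_T(x,P_{\bar\mu},\bar Q)\le\frac{R_1^1+R_1^2}{N}+\frac{2(\tau+1)}{T}.$$
*With the algorithms* (4) *and* (5)*, the first term is at most $12\Lambda/N$.*

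*Proof.* Every $K_P$ has a unique invariant law, so $L=1$. Under $P_{\bar\mu}$, the law of $X_t$ does not depend on Player 2, and it is within total variation distance $e^{-(t-1)/\tau}$ of $m_{\bar\mu}$. The expected cost at step $t$ is at most $\mathbb E\chi(X_t)$, where $\chi(x)=\max_b\sum_aP_{\bar\mu}(a|x)c(x,a,b)\in[0,1]$. Since $\langle m_{\bar\mu},\chi\rangle=\max_QG(\bar\mu,Q)$, we get
$$\sup_\delta J_T(x,P_{\bar\mu},\delta)\le\max_QG(\bar\mu,Q)+\frac{\tau+1}T.$$
The proof of Lemma 2 shows that $v^{\bar f}(x)\ge\min_{\mu\in\mathcal S}G(\mu,\bar Q)$. The claim now follows from (15), Lemma 1 and Proposition 1. □

The same algorithms solve discounted games at a rate that does not depend on the discount.

**Corollary 2.** *Fix $\rho\in(0,1]$ and an initial law $\pi$, and let the cost be $\mathbb E\sum_{t\ge1}\rho(1-\rho)^{t-1}c(X_t,U_{1,t},U_{2,t})$. Run* (4) *and* (5) *with the single class $\mathsf X$ and the polytope*
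$$\Big\{\mu\in\mathcal P(\mathsf X\times\mathsf U_1):\ m_\mu=\rho\pi+(1-\rho)\sum_{x,a}\mu(x,a)K(\cdot|x,a)\Big\}.$$
*Then $(P_{\bar\mu},\bar Q)$ has duality gap at most $12\Lambda/N$.*

*Proof.* The proofs of Proposition 1 and Theorem 1 apply to any polytope in $\mathcal P(\mathsf X\times\mathsf U_1)$. The discounted occupation measure of every strategy lies in the displayed polytope. That of $P_{\bar\mu}$ is $\bar\mu$, because the defining equation has a unique solution once the policy is fixed. The duality gap therefore equals the static gap in Proposition 1. □

### B. Lower bounds

We first show that the term $1/N$ in (12) is necessary, even in a more permissive model. An *$N$-round procedure* knows $K$ and may randomize. In each round it adaptively submits vectors $p_x\in\mathbb R^{\mathsf U_1}$ and $q_x\in\mathbb R^{\mathsf U_2}$ for every state $x$. It receives all the products $p_x^\top c(x,\cdot,\cdot)$ and $c(x,\cdot,\cdot)q_x$ exactly. At the end it outputs a stationary strategy $P$. This model includes any play of the static game in which the players share their observations.

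**Theorem 3.** *For every $N\ge1$, there is a kernel with polynomially many states and actions in $N$, satisfying* (10) *with $\tau=2(N+1)$, and a state $s$ with the following property. For every $N$-round procedure there is a cost $c$ with values in $[0,1]$ such that, with probability at least $0.9$,*
$$\liminf_{T\to\infty}\Big[\sup_\delta J_T(s,P,\delta)-V_T(s)\Big]\ge\frac1{16(N+2)}.$$

On these games, (12) gives a limiting gap of $O((\log N)^{3/2}/N)$.

*Proof.* Let $k=N+2$, $n=10^6k^6$ and $\sigma=1/(320k^2)$. Both action sets are $\{1,\dots,n\}$. The states are $s$ and the pairs $(r,i)$ with $0\le r\le N$ and $1\le i\le n$; we call $r$ the layer. With probability $1/\tau$, the next state is $s$. Otherwise, action $a$ leads from $s$ to $(N,a)$, from $(r,i)$ to $(r-1,a)$ if $r\ge1$, and from $(0,i)$ to $s$. The reset to $s$ ensures (10).

Draw $z_0,\dots,z_N$ independently and uniformly from $\{1,\dots,n\}$. Let $c_*$ equal $0$ at $s$, equal $1$ on layer $0$, and equal $\mathbf 1\{a=b\}$ on the other layers. Define
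$$E_0=\mathbf 1\{x=(0,z_0)\},\qquad E_r=\mathbf 1\{x=(r,z_r),\ a=b=z_{r-1}\}\quad(1\le r\le N),$$
and set
$$c_z=c_*-\sum_{r=0}^NE_r,\qquad c=\frac14+\frac{c_z}2+\sigma\xi,$$
where $\xi$ has independent standard Gaussian entries. There are at most $kn^3$ entries. The event $\mathcal G=\{\|\sigma\xi\|_\infty\le1/(32k)\}$ therefore fails with probability at most $2kn^3e^{-50k^2}<0.001$. On $\mathcal G$, the cost takes values in $[0,1]$. We extend the procedure arbitrarily to all real-valued answers.

*Step 1: a good strategy must identify $z_N$.* If Player 1 plays $z_N$ at $s$ and $z_{r-1}$ on layer $r\ge1$, he pays nothing under $c_z$. Hence $V_T(s)\le1/4+1/(32k)$ on $\mathcal G$.

Now let Player 2 play $z_{r-1}$ on layer $r\ge1$. Consider an excursion from $s$ that starts with an action other than $z_N$ and reaches layer $0$. Either it arrives at $(0,i)$ with $i\ne z_0$, or at some step it moves from $(r,i)$ with $i\ne z_r$ to $(r-1,z_{r-1})$. In both cases it costs at least $1$ under $c_z$.

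An excursion lasts at most $k$ steps. Whatever the actions, it reaches layer $0$ with probability $(1-1/\tau)^{N+1}\ge1/2$. If $P(z_N|s)\le1/2$, the long-run average of $c_z$ is therefore at least $1/(4k)$. On $\mathcal G$, the limit inferior in the theorem is then at least $1/(8k)-2/(32k)=1/(16k)$.

*Step 2: the procedure rarely identifies $z_N$.* Fix its internal randomness. Let $\mathcal A_t(x)$ and $\mathcal B_t(x)$ be the spans of the vectors $p_x$ and $q_x$ submitted in the first $t$ rounds. The answers in these rounds carry the same information as $\Pi_tc$, where $\Pi_t$ is the orthogonal projection onto
$$\bigoplus_x\big(\mathcal A_t(x)\otimes\mathbb R^n+\mathbb R^n\otimes\mathcal B_t(x)\big).$$
Let $\Pi_0=0$, $\Gamma_t=\Pi_t-\Pi_{t-1}$ and $Y_t=\Gamma_tc$. The projection $\Pi_t$ is a function of $Y_1,\dots,Y_{t-1}$, and the output is a function of $Y_1,\dots,Y_N$.

Orthogonal components of a standard Gaussian vector are independent. By induction, given $z$ and $Y_1,\dots,Y_{t-1}$, the vector $(I-\Pi_{t-1})\xi$ is standard Gaussian on the range of $I-\Pi_{t-1}$. So $Y_t$ is conditionally Gaussian, with mean $\Gamma_t(1/4+c_z/2)$ and covariance $\sigma^2\Gamma_t$. Call the resulting law of $(z,Y_1,\dots,Y_N)$ $\mathbb P$.

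Define a second law $\mathbb P'$ in the same way, but replace $c_z$ by $c_*-\sum_{r<t}E_r$ in the conditional mean of $Y_t$. Under $\mathbb P'$, the observations $Y_1,\dots,Y_t$ are independent of $(z_t,\dots,z_N)$. In particular, the output is independent of $z_N$, so
$$\mathbb P'\{P(z_N|s)>1/2\}\le1/n.$$

The arrays $E_r$ are supported on different states, and the projections act separately on each state. The chain rule for relative entropy thus gives
$$D(\mathbb P'\|\mathbb P)=\frac1{8\sigma^2}\sum_{t=1}^N\sum_{r=t}^N\mathbb E'\|\Gamma_tE_r\|_2^2=\frac1{8\sigma^2}\sum_{r=1}^N\mathbb E'\|\Pi_rE_r\|_2^2.$$
Let $x=(r,z_r)$. Let $\zeta$ and $\zeta'$ be the squared lengths of the projections of the $z_{r-1}$-th coordinate vector onto $\mathcal A_r(x)$ and $\mathcal B_r(x)$. The kernel of $\Pi_r$ at $x$ is $\mathcal A_r(x)^\perp\otimes\mathcal B_r(x)^\perp$, so
$$\|\Pi_rE_r\|_2^2=1-(1-\zeta)(1-\zeta')\le\zeta+\zeta'.$$
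Under $\mathbb P'$, the vectors submitted in the first $r$ rounds are independent of $(z_{r-1},z_r)$. Both spans have dimension at most $r$, so $\mathbb E'(\zeta+\zeta')\le2r/n$. Consequently,
$$D(\mathbb P'\|\mathbb P)\le\frac{k^2}{8\sigma^2n}=0.0128.$$

By Pinsker's inequality, the two laws are within total variation distance $0.08$. In the original experiment, $\mathcal G$ and $\{P(z_N|s)\le1/2\}$ therefore both hold with probability at least $1-0.001-0.08-1/n>0.9$. Averaging over $(z,\xi)$ gives a fixed cost in $\mathcal G$ for which this probability, over the internal randomness, is at least $0.9$. Step 1 completes the proof. □

The horizon term in (12) is the price of stationarity, and it is present even when $c$ is known.

**Proposition 2.** *For every even $\tau\ge2$, there is a game with states $\{0,1\}$ satisfying* (10) *in which, for all $T\ge5\tau$, every stationary pair has*
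$$\mathrm{Gap}_T(0,P,Q)\ge\frac{\tau}{50T}\ge\frac{H}{75T}.$$

*Proof.* Player 2 has one action. State $1$ costs nothing and leads to state $0$ with probability $1/\tau$. In state $0$, Player 1 can *wait*, which costs $3/4$ and keeps the state, or *try*, which costs $1$ and leads to state $1$ with probability $1/\tau$. A policy that tries with probability $p$ contracts $L_1$ distances by the factor $1-(1+p)/\tau$, so (10) holds.

Start at $0$ and let $\pi_t$ be the probability that $X_t=1$. Under every strategy, $\pi_t\le1/2$. With $h(0)=\tau/2$ and $h(1)=0$, the quantity $c+Kh-h$ equals $3/4$ when Player 1 waits in state $0$, and it equals $1/2$ otherwise. Telescoping gives
$$4T\big(J_T-\tfrac12\big)=\mathbb E[\text{number of waits in state }0]+2\tau\pi_{T+1}.\tag{16}$$

For a stationary policy,
$$\pi_{T+1}=\frac p{1+p}\Big[1-\Big(1-\frac{1+p}\tau\Big)^T\Big]\ge\frac p2(1-e^{-5}).$$
So (16) is at least $(1-p)T/2+p\tau(1-e^{-5})\ge0.99\tau$.

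Now consider the strategy that tries until the last $\tau/2$ steps and then waits. Let $\pi\le1/2$ be the probability of state $1$ at the switch, and let $\omega=(1-1/\tau)^{\tau/2}\le e^{-1/2}$. The expected number of waits is $\tau/2-\pi\tau(1-\omega)$, and $\pi_{T+1}=\pi\omega$. So (16) equals $\tau[1/2+\pi(3\omega-1)]\le0.91\tau$.

The gap is therefore at least $0.08\tau/(4T)=\tau/(50T)$. Finally, $H\le\tau+1\le3\tau/2$ by Lemma 1. □

## V. Conclusion

We showed that uncoupled regret minimization in a static game yields near-minimax stationary strategies in every single-controller zero-sum stochastic game. The guarantee holds against closed-loop opponents, from every state, and at every horizon, which answers the question left open in [4]. The learning error is $O(\Lambda/N)$ for all kernels, and the horizon error is at most four times the worst-case error of the corresponding one-player problems. Neither term can be substantially improved in the worst case.

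As in [4], Player 1 must know the kernel, and both players observe exact expected payoffs. Our bounds count rounds of play, and each round requires Player 1 to solve a convex program over the state-action polytope. It remains open to close the logarithmic gap between Theorems 2 and 3, and to find the best rate when the mixing time is held fixed.
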